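# Uncertainty quantification for mixed membership with the exact posterior: Bernstein–von Mises theorems and the failure of fixed Dirichlet priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequentist guarantees for Bayesian inference on individual memberships in a network have so far concerned surrogate posteriors, in which all vertices but one are frozen at spectral estimates. We study the exact posterior of the degree-corrected mixed-membership model with a fixed number of layers and a positive fraction of pure vertices. Here the prior is not asymptotically negligible. Under a spike-and-slab prior, or a Dirichlet prior with a learned concentration, we prove a vertex-wise Bernstein–von Mises theorem with the oracle variance. It covers interior, boundary and pure vertices, and binary networks of logarithmic degree. For a Dirichlet prior with fixed concentration $\alpha$, we show that the theorem fails for every $\alpha>0$, under conditions that allow the simplex to be enlarged. The posterior is inconsistent if $\alpha>1$, misses the parametric rate if $\alpha=1$, and has the right rate but the wrong limit if $\alpha<1$.

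## 1 Introduction

Mixed-membership models describe each vertex of a network by a probability vector over $d$ communities. They were introduced as Bayesian models with a Dirichlet prior on these vectors [1]. Their frequentist theory allows for degree heterogeneity and identifies the communities through pure vertices, which belong to one community only [9]. It is natural to ask whether the posterior gives valid confidence statements about a vertex in this frequentist setting.

Xie and Huang [17] addressed the question in the multilayer degree-corrected mixed-membership (ML-DCMM) model by changing the posterior. To make inference on one vertex, they substitute spectral estimates for all other parameters. They prove Bernstein–von Mises (BvM) theorems for the resulting surrogate posterior and for a variational approximation to it. Their limit does not depend on the prior. It applies to vertices in the interior of the simplex, and they leave spike-and-slab inference at the boundary as an open problem. The shape of the exact posterior is noted as unknown in [15], even for random dot product graphs.

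The exact posterior has a feature that the surrogate lacks. The likelihood does not know that pure vertices exist, and it is often unchanged when the simplex is enlarged. The position of the simplex is then decided by the product of $n$ prior factors, and an error in that position displaces the interior vertices too. Our contributions are as follows.

1. We prove a BvM theorem for the exact posterior under a spike-and-slab prior. The posterior of a vertex finds the face of the simplex that contains it, and is Gaussian with the oracle variance along that face. This treats the boundary problem of [17] with the exact likelihood, for a fixed number of layers.

2. We prove the corresponding theorem for a Dirichlet prior with a hyperprior on $\alpha$. The posterior sends $\alpha$ to zero at the rate $1/\log(\text{degree})$.

3. We show that no fixed $\alpha$ is valid in general, and that the form of the failure changes at $\alpha=1$. The failure reaches interior vertices, for which the surrogate posterior with the same prior is valid.

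To our knowledge, all three results are new already for a single layer.

Section 2 defines the model. Section 3 gives the priors and compares with prior work. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm in a fixed dimension or the size of a set. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\mathrm{sv}_d$ are the spectral norm, the Frobenius norm and the $d$th singular value. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend on neither $n$ nor the vertex. Inequalities are asserted for large $n$. The subscript $0$ marks true values, and $d_{\rm TV}$ is the total variation distance.

## 2 Preliminaries

Edge weights follow an exponential family $f(x;\mu)=f_*(x)\exp\{\eta(\mu)x-\psi(\mu)\}$ with $\psi'(\mu)=\mu\eta'(\mu)$. Its mean is $\mu$ and its variance is $1/\eta'(\mu)$. Fix $d\ge2$, $m\ge1$ and compact intervals $I,I'\subset(0,\infty)$. Let $\Delta$ be the probability simplex in $\mathbb R^d$.

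**Definition 2.1 (ML-DCMM [9, 17]).** Vertex $i\in[n]$ has a parameter $\xi_i=(z_i,\theta_i)\in\Delta\times I^m$. Layer $t\in[m]$ has a symmetric matrix $B^t$ with unit diagonal and off-diagonal entries in $I'$. Put
$$x_i^t=\theta_i^tz_i,\qquad P_{ij}^t=(x_i^t)^\top B^tx_j^t .$$
Given a known sparsity factor $\rho=\rho_n\in(0,1]$, the edges $A^t_{ij}=A^t_{ji}\sim f(\cdot\,;\rho P^t_{ij})$ are independent over $i<j$ and $t$.

We write $\vartheta=(\xi_1,\dots,\xi_n,B)$, and let $Z$ and $X^t$ have rows $z_i$ and $x_i^t$. Throughout,
$$\sigma=(n\rho)^{-1/2},\qquad L=\log(1/\sigma).$$
Thus $\sigma$ is the order of the standard error for one vertex.

## 3 The Exact Posterior

### 3.1 Priors

The $\theta_i^t$ are i.i.d. with a continuous positive density on $I$. The upper-triangular entries of the $B^t$ are i.i.d. with such a density on $I'$. Independently, the memberships have one of the following priors.

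- **(SS)** The $z_i$ are i.i.d. Each selects a nonempty $S\subset[d]$ with a fixed positive probability depending only on $|S|$, and is uniform on the face of $\Delta$ spanned by $S$.
- **(D$_\alpha$)** The $z_i$ are i.i.d. $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$.
- **(HD)** Given $\alpha$, the prior is (D$_\alpha$). The hyperprior is supported in a bounded interval $(0,\bar\alpha]$ and gives mass at least $\epsilon^C$ to $[\epsilon/2,\epsilon]$ for small $\epsilon$. Uniform and truncated gamma hyperpriors qualify.

Let $\Pi$ be the posterior under the full likelihood. It is invariant under relabelling of the communities. Let $\Pi^\circ$ be the law of a posterior draw relabelled to minimize $\|Z-Z_0\|_F$. When the posterior is consistent, aligning to a consistent pilot estimate is asymptotically equivalent, up to one global permutation.

### 3.2 Comparison With Prior Work

| Work | Object | Vertex-wise limit law |
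|---|---|---|
| [11] | spectral estimator, ML-DCMM | error bounds |
| [3] | spectral estimator, DCMM | yes |
| [10, 18] | maximum likelihood, latent space models | yes |
| [19] | exact posterior, dot product graphs | contraction rate only |
| [15, 16] | surrogate posterior, dot product graphs | yes |
| [17] | surrogate posterior, ML-DCMM | interior vertices |
| This paper | exact posterior, ML-DCMM | interior, boundary and pure vertices |

The results of [17] allow $m$ to grow and require dense layers. Ours fix $m$ and allow sparse layers.

Boundary BvM theorems in fixed dimension appear in [4, 5], and BvM theorems for spike-and-slab regression in [7]. Rousseau and Mengersen [12] found a threshold in the Dirichlet parameter for overfitted mixtures. Closest to our negative results, Chen et al. [8] showed that integrating topic weights against the uniform distribution penalizes the volume of the simplex. They bounded the error of the resulting estimator, with a logarithmic factor.

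Our proofs adapt three known devices: translation of the parameter in a least favourable direction [6], the cavity or leave-one-out method [13], and the testing argument of the classical BvM theorem [14, Chapter 10].

## 4 Theoretical Properties

Let $g(p)=\rho\,\eta'(\rho p)$, and let $\mathcal J$ be the compact interval of possible values of $P^t_{ij}$.

**Assumption 1 (Edges).**

(a) On $\mathcal J$, $g\asymp1$ and each derivative of $g$ is bounded uniformly in $n$.

(b) If $A\sim f(\cdot\,;\rho p)$ and $p\in\mathcal J$, then $\mathbb E|A-\rho p|^k\le\rho\,C^kk!$ for all $k\ge2$.

(c) $n\rho\ge(\log n)^3$, or the edges are Bernoulli and $n\rho\ge\log n$.

Items (a) and (b) hold for Poisson edges, for negative binomial edges with fixed dispersion, and for Bernoulli edges with $\rho\max\mathcal J\le1-c$.

Call vertex $i$ *regular* if each $z_{0ik}$ is either $0$ or at least $\sigma L$.

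**Assumption 2 (True parameter).**

(a) The $\theta^t_{0i}$ and the off-diagonal entries of $B_0^t$ are at distance at least $c$ from the endpoints of $I$ and $I'$, respectively. Also $\mathrm{sv}_d(B_0^t)\ge c$.

(b) Each community has at least $cn$ pure vertices, and at least $cn$ vertices are not pure.

(c) At most $Cn/L$ vertices are not regular.

The mixed vertices need not form clusters, and they may approach the pure ones.

Let $V=\{\dot z\in\mathbb R^d:\mathbf 1^\top\dot z=0\}\times\mathbb R^m$, and define the local parameters
$$u_i=(\xi_i-\xi_{0i})/\sigma\in V,\qquad\beta=(B-B_0)/\sigma,\qquad G_K=\Big\{\sum_i|u_i|^2+n|\beta|^2\le Kn\Big\}.$$
Our first result is contraction at the rate $\sigma$, without a logarithmic factor.

**Theorem 4.1 (Contraction).** Suppose Assumptions 1–2 hold. Let the prior be (SS), (HD), or (D$_{\alpha_n}$) with $\sigma\le\alpha_n\le\alpha_*$ for a constant $\alpha_*<1$. There is a constant $K$ such that, with probability tending to one, $\Pi^\circ(G_K^c)\le e^{-n}$. Under (HD), also $\Pi(\alpha L\notin[1/K,K])\le e^{-n}$ with probability tending to one.

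To describe the limit law, let $a^t_{ij}\in V$ be the gradient of $P_{ij}^t$ in $\xi_i$ at $\vartheta_0$, and let $g_{ij}^t=g(P^t_{0ij})$. The score and information of an oracle who knows all parameters except $\xi_i$ are
$$s_i=\sigma\sum_t\sum_{j\ne i}(A_{ij}^t-\rho P^t_{0ij})\,g^t_{ij}a^t_{ij},\qquad \Gamma_i=\frac1n\sum_t\sum_{j\ne i}g^t_{ij}a^t_{ij}(a^t_{ij})^\top .$$
Let $S_i$ be the support of $z_{0i}$, and let $T_i\subset V$ be the subspace on which $\dot z_k=0$ for $k\notin S_i$. Write $u_i^\parallel$ for the orthogonal projection of $u_i$ onto $T_i$, and put $u_i^\perp=(z_{ik}/\sigma)_{k\notin S_i}$. Let $\Sigma_i$ be the inverse of the compression of $\Gamma_i$ to $T_i$, extended by zero on the orthogonal complement.

**Theorem 4.2 (BvM theorem for the exact posterior).** Suppose Assumptions 1–2 hold. Let the prior be (SS), (HD), or (D$_{\alpha_n}$) with $\sigma\le\alpha_n\to0$. Then, for each $\epsilon>0$ and uniformly over regular vertices $i$,
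$$\mathbb E_0\,d_{\rm TV}\big\{\Pi^\circ(u_i^\parallel\in\cdot),\ \mathrm N(\Sigma_is_i,\Sigma_i)\big\}\to0,\qquad \mathbb E_0\,\Pi^\circ(|u_i^\perp|>\epsilon)\to0 .$$
Under (SS), moreover, $\mathbb E_0\Pi^\circ(\operatorname{supp}z_i=S_i)\to1$. The centre $\Sigma_is_i$ is asymptotically $\mathrm N(0,\Sigma_i)$.

Consequently, if $i$ is regular and $0<z_{0ik}<1$, the equal-tailed credible interval for $z_{ik}$ has asymptotically nominal coverage. Its length is asymptotically that of the efficient interval of an oracle who knows $S_i$ and all parameters except $\xi_i$.

We turn to fixed $\alpha$. The next assumption says that the simplex can be enlarged without changing the likelihood.

**Assumption 3 (Enlargeable simplex).** $B_0$ does not depend on $n$. There is a smooth curve of $d\times d$ matrices $M(r)$, with $M(0)$ the identity, such that $M'(0)$ has positive off-diagonal entries and each $M(r)^{-\top}B_0^tM(r)^{-1}$ has a constant diagonal.

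For fixed $B_0$, this always holds if $m=1$ or the $B_0^t$ coincide: take $M(r)=D(r)(\mathrm{Id}+r\mathbf 1\mathbf 1^\top)$ with a suitable diagonal $D(r)$. It holds with $D(r)=\mathrm{Id}$ if each $B_0^t$ has equal off-diagonal entries, and so whenever $d=2$.

**Theorem 4.3 (Failure of contraction).** Suppose Assumptions 1–3 hold and the prior is (D$_\alpha$) with $\alpha$ fixed. The following bounds hold with probability tending to one.

(i) If $\alpha>1$, there is $c>0$ such that $\Pi^\circ(\|Z-Z_0\|_F\le c\sqrt n)\le e^{-cn}$.

(ii) If $\alpha=1$, then for every $K$ there is $c>0$ such that $\Pi^\circ(\|Z-Z_0\|_F\le K\sigma\sqrt n)\le e^{-cn}$.

To show that the failure is not confined to the boundary, we require the interior vertices to be spread out. Let $\mathcal V_\kappa=\{i:\min_kz_{0ik}\ge\kappa\}$.

**Assumption 4 (Diffuse interior).** The empirical law of the $\xi_{0i}$ converges weakly to a law $F$. The restriction of $F$ to $\{\min_kz_k>0\}$ has the same support as $F$, and its $z$-marginal is absolutely continuous.

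For example, this holds almost surely if the $\xi_{0i}$ are i.i.d., with $z_{0i}$ drawn from (SS) independently of $\theta_{0i}$.

**Theorem 4.4 (Failure at interior vertices).** Suppose Assumptions 1–4 hold and the prior is (D$_\alpha$) with $\alpha$ fixed.

(i) Let $\alpha>1$ and $r_n\to0$, or let $\alpha=1$ and $r_n=O(\sigma)$. For every $\kappa>0$,
$$\frac1n\sum_{i\in\mathcal V_\kappa}\mathbb E_0\,\Pi^\circ(|z_i-z_{0i}|\le r_n)\to0 .$$

(ii) Let $\alpha<1$. Suppose that $d\le3$, or that $B_0$ and $F$ are invariant under relabelling. For some $\kappa>0$,
$$\liminf_{n\to\infty}\frac1n\sum_{i\in\mathcal V_\kappa}\mathbb E_0\,d_{\rm TV}\big\{\Pi^\circ(u_i\in\cdot),\ \mathrm N(\Gamma_i^{-1}s_i,\Gamma_i^{-1})\big\}>0 .$$

By (i), credible sets of fixed level and diameter at most $r_n$ have average coverage tending to zero.

**Remark 1 (Why the threshold is $\alpha=1$).** The following heuristic is not used in the proofs. Move a facet outward by $h$ standard errors. A vertex on that facet contributes about
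$$\mathbb E\log\int_0^\infty u^{\alpha-1}e^{-(u-h-Y)^2/2}\,du,\qquad Y\sim\mathrm N(0,1),$$
to the log marginal likelihood. This function is increasing at $h=0$ for every $\alpha>0$, and equals $(\alpha-1)\log h+O(1)$ for large $h$. A point mass at $u=0$ gives $-h^2/2$ plus a constant instead, which holds the facet in place.

## 5 Conclusion

For the exact posterior, the prior must accommodate the boundary of the simplex even when only interior vertices are of interest. Spikes achieve this, and so does learning the Dirichlet concentration.

Several questions remain. We have not treated growing $m$, rates in Theorem 4.2, or the limit law of the non-regular vertices themselves. We make no negative claim when Assumption 3 fails. For $\alpha<1$ and $d\ge4$, our negative result covers only symmetric configurations.

# Supplementary Material

## A Additional Notations

Extend $g$ to $\mathbb R$ so that $g\asymp1$ and as many derivatives as needed below are uniformly bounded. Let $E^t$ equal $A^t-\rho P_0^t$ off the diagonal and zero on it. The log-likelihood ratio and the normalized fitting error are
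$$\Lambda(\vartheta)=\sum_t\sum_{i<j}\int_{P^t_{0ij}}^{P^t_{ij}}g(p)(A^t_{ij}-\rho p)\,dp,\qquad \delta(\vartheta)^2=\frac{\sum_t\|P^t-P_0^t\|_F^2}{n^2\sigma^2},$$
where $P^t=X^tB^t(X^t)^\top$ includes its diagonal.

For a direction $v=(v_1,\dots,v_n,v_B)$, put $\|v\|_n^2=\sum_i|v_i|^2+n|v_B|^2$ and $\|v\|_\infty=\max(|v_1|,\dots,|v_n|,|v_B|)$. Let $\dot P^t_{ij}(v)$ be the derivative of $P^t_{ij}$ at $\vartheta_0$ in the direction $v$. We reserve $w$ for $(u_1,\dots,u_n,\beta)$. Define
$$\mathcal S(v)=\sigma\sum_t\sum_{i<j}E^t_{ij}g^t_{ij}\dot P^t_{ij}(v),\qquad \mathcal I(v,v')=\frac1n\sum_t\sum_{i<j}g^t_{ij}\dot P^t_{ij}(v)\dot P^t_{ij}(v'),$$
$$\varphi_i(v)=\frac1n\sum_t\sum_{j\ne i}g^t_{ij}\{\dot P^t_{ij}(v)-a^t_{ij}\cdot v_i\}\,a^t_{ij}.$$
The vector $\varphi_i=\varphi_i(w)$ does not depend on $u_i$. It measures the bias that errors in the other parameters induce in the score of vertex $i$. We have $|\varphi_i(v)|\lesssim\|v\|_n/\sqrt n$ and $\operatorname{var}\mathcal S(v)=\mathcal I(v,v)\lesssim\|v\|_n^2$. If $v'_B=0$, then
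$$\mathcal S(v')=\sum_jv'_j\cdot s_j,\qquad\mathcal I(v,v')=\sum_jv'_j\cdot\{\Gamma_jv_j+\varphi_j(v)\}.\tag{A.1}$$
Let $\mathcal T$ be the space of directions with $v_i\in T_i$ for all $i$.

The pure vertices give $\mathrm{sv}_d(X_0^t)\asymp\sqrt n$. Since $\theta^t=\mathbf 1^\top x^t$, the map $\xi\mapsto(x^t)_t$ is bi-Lipschitz. Hence the eigenvalues of $\Gamma_i$ are of order one. By symmetry, $\Pi^\circ(\mathcal A)\le d!\,\Pi(\mathcal A)$ for every $\mathcal A$. Equality holds if $\mathcal A\subset\{\|Z-Z_0\|_F\le c\sqrt n\}$, since there the identity is the unique best relabelling.

For (SS) or (D$_\alpha$), we write $\pi$ for the prior of one $\xi_i$ and $\pi_n$ for the prior of $\vartheta$. Put $\mu_i=\pi(|\xi-\xi_{0i}|\le\sigma)$. Values of $\alpha$ always lie in a fixed bounded interval.

## B Auxiliary Results

**Lemma B.1.** The event $\mathcal E=\{\max_t\|E^t\|\le C/\sigma\}$ has probability tending to one. Let $\Psi$ on $\mathbb R^q\times\mathbb R^q$ have derivatives up to order $2q+1$ bounded by a constant on a neighbourhood of a fixed cube. On $\mathcal E$, simultaneously for all such $\Psi$ and all $y_1,\dots,y_n$ with every $(y_i,y_j)$ in the cube,
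$$\big\|[E^t_{ij}\Psi(y_i,y_j)]_{ij}\big\|\lesssim1/\sigma .$$

*Proof.* Let $Y$ be a symmetric matrix with independent centred entries bounded by $b$, whose variances sum to at most $\upsilon$ in each row. By [2, Corollary 3.12 and Remark 3.13],
$$\mathbb P(\|Y\|>4\sqrt\upsilon+x)\le n\exp(-cx^2/b^2).$$
Apply this with $\upsilon\asymp n\rho$ and $x=C\sqrt{n\rho}$. For Bernoulli edges take $b=1$. Otherwise truncate at $C\log n$ and recentre. By Assumption 1(b), truncation changes no entry with probability tending to one, and recentring changes each entry by $O(n^{-2})$.

For the second claim, a classical Schur multiplier bound, multiply $\Psi$ by a cutoff and expand it in a Fourier series. The coefficients are absolutely summable, with a bounded sum. Each term multiplies $E^t$ on both sides by diagonal unitary matrices. ∎

**Lemma B.2.** On $\mathcal E$:

(a) $-Cn(1+\delta^2)\le\Lambda(\vartheta)\le Cn-cn\delta^2$ for all $\vartheta$.

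(b) $|\mathcal S(v)|\lesssim\sqrt n\,\|v\|_n$ for all $v$. In particular $\sum_j|s_j|^2\lesssim n$.

(c) For fixed $K$, uniformly over $\vartheta\in G_K$ and $\|v\|_\infty\le K$,
$$\Lambda(\vartheta+\sigma v)-\Lambda(\vartheta)=\mathcal S(v)-\mathcal I(w,v)-\tfrac12\mathcal I(v,v)+O(n\sigma).$$

*Proof.* Write $\Lambda=W-\mathrm{KL}$, where $W=\sum E^t_{ij}\int g(p)\,dp$ and $\mathrm{KL}=\rho\sum\int g(p)(p-P^t_{0ij})\,dp$.

(a) Since $g\asymp1$, we have $cn\delta^2-Cn\le\mathrm{KL}\le Cn\delta^2$. The integral in $W$ is $P^t_{ij}-P^t_{0ij}$ times a smooth function of $(\xi_i,\xi_{0i})$ and $(\xi_j,\xi_{0j})$. The matrix $P^t-P_0^t$ has rank at most $2d$, so its nuclear norm is $O(n\sigma\delta)$. Lemma B.1 gives $|W|\lesssim n\delta$, and (a) follows.

(b) This follows from Lemma B.1, since $g^t_{ij}$ and the gradient of $P^t_{ij}$ are smooth in $(\xi_{0i},\xi_{0j})$. The last claim follows by taking $v_j=s_j$ in (A.1).

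(c) Each summand of $\mathrm{KL}/\rho$ has bounded third derivatives. At $\vartheta_0$ it has zero gradient and Hessian $g^t_{ij}\dot P^t_{ij}\otimes\dot P^t_{ij}$. For $r\in[0,1]$, therefore,
$$\frac d{dr}\mathrm{KL}(\vartheta+r\sigma v)=\mathcal I(w+rv,v)+O\Big(\rho\sigma^3\sum_{i,j}(1+|u_i|^2+|u_j|^2+|\beta|^2)\Big).$$
The remainder is $O(n\sigma)$ because $\rho\sigma^2=1/n$. Next,
$$\frac d{dr}W(\vartheta+r\sigma v)=\mathcal S(v)+\sigma^2\nabla^2W(\vartheta')[w+rv,v]$$
for an intermediate point $\vartheta'$. The Hessian form consists of a bounded number of sums $\sum_{i,j}E^t_{ij}\Psi(\xi'_i,\xi'_j)p_iq_j$, where $p$ and $q$ have Euclidean norm $O(\sqrt n)$. It is $O(n/\sigma)$ by Lemma B.1. Integrate over $r$. ∎

The next lemma describes the position of the simplex. Define $M_t=M_t(\vartheta)$ by letting $X_0^tM_t^\top$ be the orthogonal projection of $X^t$ onto the column space of $X_0^t$. Put $\gamma_t=\max_{k\ne l}|(M_t)_{kl}|$.

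**Lemma B.3.** There is $c_0>0$ such that the following hold whenever $\sigma\delta\le c_0$.

(a) $\|M_t\|+\|M_t^{-1}\|\lesssim1$ and $\sum_i|x^t_i-M_tx^t_{0i}|^2\lesssim n\sigma^2\delta^2$.

(b) All entries of $M_t$ are at least $-C\sigma\delta$, and $\gamma_t\lesssim\sigma\delta+\|Z-Z_0\|_F/\sqrt n$. After a relabelling of $\vartheta$, all diagonal entries of $M_1$ are at least $c$.

(c) If $\delta\le K$ and $\gamma_1\le K\sigma$, then $\vartheta\in G_{K'}$ for a constant $K'$ depending on $K$.

*Proof.* We suppress $t$ where possible.

(a) By Weyl's inequality, $\mathrm{sv}_d(P)\gtrsim n$. Hence $\mathrm{sv}_d(X)$ and $\mathrm{sv}_d(XB)$ are at least $c\sqrt n$. If $N$ projects onto the orthogonal complement of the columns of $X_0$, then $NX(XB)^\top=N(P-P_0)$. So $\|NX\|_F\lesssim\sqrt n\,\sigma\delta$, which is the second claim. For small $c_0$, all $d$ singular values of $X_0M^\top=X-NX$ are then of order $\sqrt n$, which gives the first.

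(b) By (a), the average of $x_{ik}-\theta_{0i}M_{kl}$ over the pure vertices of community $l$ is $O(\sigma\delta)$. Since $0\le x_{ik}\lesssim z_{ik}$, the first two claims follow. Relabelling permutes the rows of $M$. Since $|\det M|\ge c$ and $M$ is bounded, some relabelling makes every $|M_{kk}|$ at least $c$. These entries are positive by the first claim.

(c) By (a), $\|X_0(M^\top BM-B_0)X_0^\top\|_F\lesssim n\sigma$, so $M^\top BM=B_0+O(\sigma)$. Suppose $\gamma_t\lesssim\sigma$. The unit diagonals give $M_{kk}^2=1+O(\sigma)$, and (b) gives $M=\mathrm{Id}+O(\sigma)$. Thus $|B^t-B^t_0|\lesssim\sigma$ and $\|X^t-X^t_0\|_F\lesssim\sigma\sqrt n$. For $t=1$ this yields $\|Z-Z_0\|_F\lesssim\sigma\sqrt n$. By (b), $\gamma_t\lesssim\sigma$ for all $t$, so the argument applies to every layer. ∎

For $y=(y^1,\dots,y^m)\in(\mathbb R^d)^m$ and a small constant $c_1>0$, put
$$J(y)=\int\exp\Big(-\frac{c_1}{\sigma^2}\sum_t|\theta^tz-y^t|^2\Big)\pi(d\xi),\qquad y_i(\vartheta)=(M_t(\vartheta)x^t_{0i})_t .$$

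**Lemma B.4.** On $\mathcal E$:

(a) If $\mathcal A\subset\{\delta_0\le\delta\le c_0/\sigma\}$, then $\int_{\mathcal A}e^\Lambda d\pi_n\le e^{Cn-cn\delta_0^2}\sup_{\vartheta\in\mathcal A}\prod_iJ(y_i(\vartheta))$.

(b) If $\vartheta'$ is a parameter with $P(\vartheta')=P_0$, then $\int e^\Lambda d\pi_n\ge e^{-Cn}\prod_i\pi(|\xi-\xi_i'|\le\sigma)$.

*Proof.* (a) Choose a $\sigma$-net within $\{(M_t(\vartheta))_t:\vartheta\in\mathcal A\}$, of size at most $\sigma^{-C}$. If $(M'_t)$ is the net point nearest to $(M_t(\vartheta))$, Lemmas B.2(a) and B.3(a) give
$$\Lambda(\vartheta)\le Cn-cn\delta_0^2-c_1\sigma^{-2}\sum_{i,t}|x_i^t-M'_tx_{0i}^t|^2 .$$
Integrate, and sum over the net.

(b) If $B$ and all $\xi_i$ are within $\sigma$ of their values in $\vartheta'$, then $\delta\lesssim1$ and $\Lambda\ge-Cn$. The condition on $B$ has prior probability at least $\sigma^C$. ∎

We next bound the prior masses. Under (SS), set $\tau=1$ and $h(s)=1$. Under (D$_\alpha$), set $\tau=\sigma^{\alpha\wedge1}$ and $h(s)=\alpha s^{(\alpha\wedge1)-1}$. Let $k_i$ maximize $z_{0ik}$, and define
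$$U_i=\sigma^m\tau^{d-|S_i|}\prod_{k\in S_i\setminus\{k_i\}}\sigma\{h(z_{0ik})+\sigma\}.$$
Note that $U_i\ge\sigma^C$.

**Lemma B.5.**

(a) Under (SS), or (D$_\alpha$) with $\sigma\le\alpha\le1$, we have $\mu_i\ge\sigma^C$ for all $i$, and $\mu_i\gtrsim U_i$ for regular $i$.

(b) If $i$ is regular and $y^1_k\ge cz_{0ik}$ for all $k\in S_i$, then $J(y)\lesssim U_i$.

(c) In (b), suppose also that $|y^1_k|\ge K\sigma$ for some $k\notin S_i$ and $K\ge1$. Fix $\alpha_*\in(0,1)$, and let the prior be (SS) or (D$_\alpha$) with $\alpha\le\alpha_*$. Then $J(y)\le CK^{\alpha_*-1}U_i$ for $n\ge n(K)$, with $C$ independent of $K$.

*Proof.* Let $\nu$ on $[0,1]$ be Lebesgue measure plus a unit atom at zero under (SS), and $\alpha s^{\alpha-1}ds$ under (D$_\alpha$). The Dirichlet normalizing constant is of order $\alpha^{d-1}$. Hence, on $\{z_l\ge1/(2d)\}$ and in the coordinates $(z_k)_{k\ne l}$, the prior of $z$ is within constant factors of $\nu^{\otimes(d-1)}$. Integrating over a box of side $c\sigma$ gives (a).

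If $\mathbf 1^\top y^1\notin[\frac12\min I,\,2\max I]$, then $J(y)\le e^{-c/\sigma^2}$ and (b), (c) follow. Otherwise put $\zeta=y^1/\mathbf 1^\top y^1$. We have $|z-\zeta|\lesssim|\theta^1z-y^1|$ and $|\theta^t-\mathbf 1^\top y^t|\lesssim|\theta^tz-y^t|$. Therefore
$$J(y)\lesssim\sigma^m\int e^{-c|z-\zeta|^2/\sigma^2}\pi(dz)\lesssim\sigma^m\sum_{l}\prod_{k\ne l}\chi(\zeta_k),\tag{B.1}$$
where $\chi(x)=\int e^{-c(s-x)^2/\sigma^2}\nu(ds)$. Three bounds on $\chi$ are available.

- Every interval of length $\sigma$ has $\nu$-mass $O(\tau)$, so $\chi\lesssim\tau$.
- For $k\in S_i$, we have $\zeta_k\gtrsim z_{0ik}\ge\sigma L$. Splitting the integral at $\zeta_k/2$ gives $\chi(\zeta_k)\lesssim\sigma h(z_{0ik})+e^{-cL^2}\lesssim\sigma\{h(z_{0ik})+\sigma\}$.
- In case (c), intervals of length $\sigma$ at distance at least $cK\sigma$ from zero have mass $O(\tau K^{\alpha_*-1})$. Hence $\chi(\zeta_k)\lesssim\tau(K^{\alpha_*-1}+e^{-cK^2})\lesssim\tau K^{\alpha_*-1}$.

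These bounds handle the term $l=k_i$ in (B.1). In any other term, one factor is replaced by $\chi(\zeta_{k_i})\lesssim\sigma\{h(1)+\sigma\}$. Up to a constant, this is no larger than any of the three bounds. ∎

Let $\tilde\pi_i$ be the law of $(\xi-\xi_{0i})/\sigma$ under $\pi$, divided by $\mu_i$. The pair $(u^\parallel,u^\perp)$ gives linear coordinates on $V$. In these coordinates, let
$$\mathfrak m_{i,\alpha}(du)=du^\parallel\prod_{k\notin S_i}\alpha u_k^{\alpha-1}1(u_k>0)\,du_k .$$
Under (SS) we use $\mathfrak m_{i,0}$, defined as Lebesgue measure on $T_i$.

**Lemma B.6.** The following hold uniformly over regular $i$, under (SS) or (D$_\alpha$) with $\sigma\le\alpha\le1$.

(a) For each $c>0$, $\int e^{-c|u|^2}\tilde\pi_i(du)\lesssim1$.

(b) On each fixed ball, $\tilde\pi_i$ is within $o(1)$ in total variation of $c_{i,\alpha}\mathfrak m_{i,\alpha}$, for a number $c_{i,\alpha}\asymp1$.

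*Proof.* If $|u|\le L/2$, then $z_k\asymp z_{0ik}$ for $k\in S_i$. The product description in the last proof gives $\tilde\pi_i(|u|\le r)\lesssim r^{d+m}$ for $1\le r\le L/2$. The region $|u|>L/2$ contributes at most $\sigma^{-C}e^{-cL^2/4}=o(1)$. This proves (a).

On a fixed ball, the density of $\theta$ and the factors $z_k^{\alpha-1}$, $k\in S_i$, are constant up to $1+o(1)$. Under (SS), faces strictly containing the true face have $\tilde\pi_i$-mass $O(\sigma)$ in the ball, and faces not containing it miss the ball. This proves (b). ∎

## C Proof of Theorem 4.1

Work on $\mathcal E$. Products below run over regular vertices.

*Denominator.* Under (SS) or (D$_{\alpha_n}$), let $U=\prod U_i$. Under (HD), let $U=\prod U_i^*$, where
$$U_i^*=\sigma^m\prod_{k\in S_i\setminus\{k_i\}}\frac{\sigma}{Lz_{0ik}} .$$
For $\alpha\in[1/(2L),1/L]$ we have $U_i\asymp U_i^*$, and this range has hyperprior mass at least $L^{-C}$. The non-regular vertices contribute a factor at least $\sigma^{Cn/L}=e^{-Cn}$. By Lemmas B.4(b) and B.5(a), the posterior denominator is at least $e^{-Cn}U\ge e^{-CnL}$ in all cases.

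*Numerator.* By Lemma B.2(a), $\Pi(\delta>C\sqrt L)\le e^{-2n}$ for large $C$. By Lemma B.3(b), at the cost of a factor $d!$, we may restrict to the set where $\delta\le C\sqrt L$ and the diagonal of $M_1$ is at least $c$. On this set, for regular $i$ and $k\in S_i$,
$$(M_1x^1_{0i})_k\ge cz_{0ik}-C\sigma\sqrt L\ge cz_{0ik}/2 .$$
Lemma B.5(b) thus gives $J(y_i)\lesssim U_i$. For non-regular vertices we use $J\le1$.

Under (HD), put $q=L(\alpha+\sigma)$. For every $\alpha$,
$$U_i/U_i^*\lesssim e^{-cq(d-|S_i|)}q^{|S_i|-1}.$$
By Assumption 2, at least $cn$ regular vertices are pure and at least $cn$ are not. Hence
$$\prod U_i\le U\,e^{Cn-cqn}\max(q^{cn},q^{dn}).$$
The right side is at most $e^{Cn}U$ for all $\alpha$. For any given $R$, it is at most $e^{-Rn}U$ when $\alpha L\notin[1/K,K]$ and $K$ is large. Lemma B.4(a) with $\delta_0=0$ now proves the claim about $\alpha$. In particular we may assume $\alpha\le1/2$ under (HD).

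For all three priors, Lemma B.4(a) bounds the posterior mass of $\{\delta>K\}$ by $e^{Cn-cK^2n}$. If $\gamma_1>K\sigma$, Lemma B.5(c) applies to all pure vertices of some community. This event therefore has mass at most $e^{Cn}K^{-cn}$. Both bounds are below $e^{-2n}$ for large $K$, and Lemma B.3(c) completes the proof. ∎

## D Proof of Theorem 4.2

We first show that $\varphi_i$ vanishes under the posterior. We then find the conditional posterior of $u_i$ given the other parameters.

For $\vartheta\in G_K$, let $O(\vartheta)$ consist of the non-regular vertices and those with $|u_j|>L/2$. Then $|O(\vartheta)|\lesssim n/L$, so this set takes $e^{o(n)}$ values.

**Lemma D.1 (Translation).** Fix $K$ and $\epsilon>0$, and take any prior of Section 3.1. There is $c>0$ such that on $\mathcal E$, for each $v\in\mathcal T$ with $\|v\|_\infty\le K$,
$$\Pi\big(G_K\cap\{|\mathcal I(w,v)-\mathcal S(v)|\ge\epsilon n\}\big)\le e^{-cn}.$$

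*Proof.* Under (HD), condition on $\alpha$. Replacing $v$ by $-v$ handles the other sign, so it suffices to bound, for each $O$, the mass of
$$\mathcal A=G_K\cap\{O(\vartheta)=O,\ \mathcal I(w,v)-\mathcal S(v)\ge\epsilon n\}.$$
Let $v'$ be $v$ with its components in $O$ set to zero. Then $\|v-v'\|_n=o(\sqrt n)$.

Translate $\mathcal A$ by $-r\sigma v'$, with $r\in(0,1)$ fixed. Only membership coordinates of size at least $\sigma L/2$ move, and they move by $O(\sigma)$. So each vertex stays in the parameter space and on its current face, and its prior density changes by a factor $1+o(1)$. By Lemma B.2(b) and (c), $\Lambda$ increases by at least $r\epsilon n-Cr^2n-o(n)$. The translated set has posterior mass at most one. For small $r$, we obtain $\Pi(\mathcal A)\le e^{-r\epsilon n/2}$. ∎

**Lemma D.2 (Coercivity).** For $v\in\mathcal T$, $\mathcal I(v,v)\gtrsim\|v\|_n^2$.

*Proof.* Fix a layer, and let $\dot X$ and $\dot B$ be the derivatives of $X$ and $B$ in the direction $v$. Write $\dot X=X_0H^\top+R$ with $X_0^\top R=0$, and put $D=H^\top B_0+B_0H+\dot B$. Then
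$$\dot P=RB_0X_0^\top+X_0B_0R^\top+X_0DX_0^\top .$$
The three terms are orthogonal, so $\|\dot P\|_F^2\gtrsim n\|R\|_F^2+n^2|D|^2$.

If $i$ is pure in community $l$ and $k\ne l$, then $\dot X_{ik}=0$, that is, $\theta_{0i}H_{kl}=-R_{ik}$. Hence $nH_{kl}^2\lesssim\|R\|_F^2$. Since $\dot B_{kk}=0$, we have $D_{kk}=2H_{kk}+2\sum_{l\ne k}B_{0kl}H_{lk}$. This controls the diagonal of $H$, and then $\dot B$. Thus
$$\|\dot X\|_F^2+n|\dot B|^2\lesssim\|R\|_F^2+n|D|^2\lesssim\|\dot P\|_F^2/n .$$
Sum over the layers. The diagonal entries of $\dot P$ contribute only $O(\|v\|_n^2/n)$ to the right side. ∎

**Lemma D.3.** Under the conditions of Theorem 4.2, $\max_i\mathbb E_0\Pi^\circ(|\varphi_i|>\epsilon)\to0$ for each $\epsilon>0$.

*Proof.* By Theorem 4.1 we may restrict to $\mathcal E$ and $G_K$. Under (HD) we condition on $\alpha\in[\sigma,K/L]$. The bounds below are uniform over this range.

*Step 1.* We show that $n^{-1}\sum_j|u_j^\perp|\to0$ in posterior probability. By the Cauchy–Schwarz inequality, the non-regular vertices contribute $o(1)$. As $\alpha\to0$, the measure $\alpha u^{\alpha-1}du$ on a bounded interval tends to the unit mass at zero. By Lemma B.6, for each fixed $\lambda>0$ and all large $n$,
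$$\int e^{-|u|^2+\lambda|u^\perp|}\tilde\pi_j(du)\le C$$
for regular $j$, with $C$ independent of $\lambda$. Lemmas B.2(a), B.4(b) and B.5(a), together with Markov's inequality under the prior, give
$$\Pi\Big(G_K\cap\Big\{\sum_{j\text{ regular}}|u_j^\perp|\ge\epsilon n\Big\}\Big)\le e^{(C+K-\lambda\epsilon)n}.$$
Take $\lambda$ large.

*Step 2.* Fix $i$ and a unit vector $e\in V$. The functional $v'\mapsto n\,e\cdot\varphi_i(v')$ has the form $\sum_j\lambda_j\cdot v_j'+n\lambda_B\cdot v_B'$ with bounded coefficients. By Lemma D.2, there is a deterministic $v\in\mathcal T$ with $\|v\|_n\lesssim\sqrt n$ and
$$\mathcal I(v,v')=n\,e\cdot\varphi_i(v')\qquad\text{for all }v'\in\mathcal T .$$
Take $v'$ with the single nonzero component $v_j$. By (A.1), $v_j\cdot\Gamma_jv_j=v_j\cdot\{\lambda_j-\varphi_j(v)\}$. Hence $\|v\|_\infty\lesssim1$.

Now apply the identity to $v'=(u_1^\parallel,\dots,u_n^\parallel,\beta)$, and apply (A.1) to $w-v'$. This gives
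$$n\,e\cdot\varphi_i(w)-\mathcal I(v,w)=\sum_j\{\lambda_j-\Gamma_jv_j-\varphi_j(v)\}\cdot(u_j-u_j^\parallel)=O\Big(\sum_j|u_j^\perp|\Big).$$
By Step 1 and Lemma D.1, $e\cdot\varphi_i-\mathcal S(v)/n\to0$ in posterior probability. Finally $\mathbb E_0\mathcal S(v)^2\lesssim n$. All bounds are uniform in $i$. ∎

For the conditional posterior, let $\omega$ collect all parameters except $\xi_i$, including $\alpha$ if it is random. Define
$$q(u,\omega)=(s_i-\varphi_i)\cdot u-\tfrac12u^\top\Gamma_iu,\qquad Q_\omega(du)\propto e^{q(u,\omega)}\tilde\pi_i(du).$$

**Lemma D.4 (One vertex).** Let $i$ be regular and $K$ fixed. Let $\Omega$ be a deterministic set of values of $\omega$ with positive prior mass. Suppose that on $\Omega$ we have $\sum_{j\ne i}|u_j|^2+n|\beta|^2\le Kn$, and $\sigma\le\alpha\le1$ if the prior is Dirichlet. Then, uniformly in $i$ and $\Omega$,
$$\mathbb E_0\int d_{\rm TV}\{\Pi(u_i\in\cdot\mid\omega),Q_\omega\}\,\Pi(d\omega\mid\Omega)\to0 .$$

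*Proof.* Let $\mathbb P_{u,\omega}$ be the law of the edges incident to $i$ when $u_i=u$ and the other parameters are $\omega$. Let $\ell(u,\omega)$ be its log-likelihood ratio against the truth. Given $\Omega$, the posterior is proportional to
$$e^{\ell(u,\omega)}\tilde\pi_i(du)\,\nu(d\omega).\tag{D.1}$$
Here $\nu$ is a probability measure on $\Omega$ that absorbs the factor $\mu_i$ and depends only on edges not incident to $i$. Condition on those edges. We compare (D.1) with
$$e^{\ell(0,\omega)+q(u,\omega)}\tilde\pi_i(du)\,\nu(d\omega).\tag{D.2}$$
Let $Y=(\sigma\sum_jE^t_{ij}x^t_{0j})_t$ and $\mathcal F=\{|Y|\le b,\ |s_i|\le b\}$. Then $\mathbb P_0(\mathcal F^c)\lesssim b^{-2}$. Put $\kappa_j=1+|u_j|+|\beta|$, so that $\sum_{j\neq i}\kappa_j^2\lesssim n$ on $\Omega$.

*Bounded $u$.* Let $|u|\le r$. Along the segment from $(0,\omega)$ to $(u,\omega)$, $P_{ij}^t-P^t_{0ij}$ differs from its linearization at $\vartheta_0$ by $O(\sigma^2\kappa_j^2)$. Also $g(P^t_{ij})\nabla_{\xi_i}P^t_{ij}=g^t_{ij}a^t_{ij}+O(\sigma\kappa_j)$. Integrating the score along the segment gives
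$$\varepsilon:=\ell(u,\omega)-\ell(0,\omega)-q(u,\omega)=\sum_{t,j}c_j^tE^t_{ij}+O(\sigma),$$
with nonrandom $|c_j^t|\lesssim\sigma^2\kappa_j$. Under both $\mathbb P_{u,\omega}$ and $\mathbb P_{0,\omega}$, $E^t_{ij}$ has mean $O(\rho\sigma\kappa_j)$ and variance $O(\rho)$. So $\mathbb E|\varepsilon|\lesssim\sigma$ under both laws. On $\mathcal F$,
$$|e^{\ell(u,\omega)}-e^{\ell(0,\omega)+q}|\le\{e^{\ell(u,\omega)}+C_{b,r}e^{\ell(0,\omega)}\}\,|\varepsilon| .$$
By a change of measure, the right side has $\mathbb P_0$-expectation $O(\sigma)$.

*Large $u$.* Under $\mathbb P_{u,\omega}$, the $t$th block of $Y$ has mean
$$\frac1n\sum_{j\ne i}x^t_{0j}(x^t_{0j})^\top B_0^t\,\frac{x_i^t-x^t_{0i}}\sigma+O(1).$$
Hence $|\mathbb E_{u,\omega}Y|\ge c|u|-C$. Since $|u|\lesssim1/\sigma$, Bernstein's inequality gives
$$\mathbb E_0[1_{\mathcal F}e^{\ell(u,\omega)}]=\mathbb P_{u,\omega}(\mathcal F)\le e^{-c|u|^2}\qquad\text{for }|u|\ge r(b).$$
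The same bound holds for $\mathbb E_0[1_{\mathcal F}e^{\ell(0,\omega)+q}]$, because $\varphi_i$ is bounded on $\Omega$.

Integrate these bounds using Lemma B.6(a), and let $n\to\infty$ and then $r\to\infty$. On $\mathcal F$, the $L^1$ distance between (D.1) and (D.2) tends to zero in expectation.

*Normalization.* The unit ball has $\tilde\pi_i$-mass one. So on $\mathcal F$, by Jensen's inequality, (D.2) has mass at least $c_b\exp\int\ell(0,\omega)\,\nu(d\omega)$. The mean and variance of $\ell(0,\omega)$ under $\mathbb P_0$ are $O(\rho\sigma^2\sum_j\kappa_j^2)=O(1)$. This mass is therefore bounded away from zero in probability.

Letting $b\to\infty$, the total variation distance between the normalized measures tends to zero in expectation. The average distance between their conditional laws given $\omega$ is at most twice that distance. ∎

**Proof of Theorem 4.2.** Let $\Omega$ be defined by $\sum_{j\ne i}|u_j|^2+n|\beta|^2\le Kn$ and $|\varphi_i|\le\epsilon_n$, together with $\sigma\le\alpha\le K/L$ under (HD). If $\epsilon_n\to0$ slowly enough, Theorem 4.1 and Lemma D.3 give $\mathbb E_0\Pi^\circ(\Omega)\to1$ uniformly in $i$. Also $\Pi^\circ(\cdot\mid\Omega)=\Pi(\cdot\mid\Omega)$.

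By Lemma D.4, it suffices to prove the claims for $Q_\omega$, uniformly over $\omega\in\Omega$ and bounded $s_i$. By Lemma B.6, $Q_\omega$ is within $o(1)$ in total variation of the law proportional to
$$\exp(s_i\cdot u-\tfrac12u^\top\Gamma_iu)\,\mathfrak m_{i,\alpha}(du).\tag{D.3}$$
Under (SS), this law is $\mathrm N(\Sigma_is_i,\Sigma_i)$ on $T_i$, which also gives the claim about the support. If $\alpha\to0$, then $u^\perp\to0$ under (D.3). Given $u^\perp$, the law of $u^\parallel$ is Gaussian with covariance $\Sigma_i$ and mean $\Sigma_is_i+O(|u^\perp|)$, and the two limits follow.

Finally, $s_i$ has covariance $\Gamma_i$, and the third absolute moments of its independent summands add up to $O(\sigma)$. Lyapunov's theorem and $\Sigma_i\Gamma_i\Sigma_i=\Sigma_i$ complete the proof. ∎

## E Proof of Theorem 4.3

Let $c_t(r)$ be the common diagonal entry in Assumption 3. Define $\vartheta(r)$ by
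$$x_i^t(r)=c_t(r)^{1/2}M(r)x^t_{0i},\qquad B^t(r)=c_t(r)^{-1}M(r)^{-\top}B_0^tM(r)^{-1}.$$
For small $r>0$ this is a valid parameter, with $P(\vartheta(r))=P_0$ and all $z_{ik}(r)\ge cr$. Its derivative $v^*$ at zero satisfies
$$\|v^*\|_\infty\lesssim1,\qquad\dot P(v^*)=0,\qquad v^*_{ik}=(M'(0)z_{0i})_k\ge c\quad\text{for }k\notin S_i .\tag{E.1}$$

Work on $\mathcal E$, with $\alpha\ge1$. Lemma B.4(b), applied at $\vartheta(r)$ for a fixed small $r$, bounds the denominator below by $e^{-Cn}\sigma^{n(d-1+m)}$. As in Section C, we may restrict to $\delta\le C\sqrt L$. The prior density is bounded, so the first inequality in (B.1) gives $J(y)\lesssim\sigma^{d-1+m}$ for all $y$. By Lemma B.4(a), there is $K_0$ such that
$$\Pi(\delta>K_0)\le e^{-n}.\tag{E.2}$$

**Proof of (i).** The prior density is at most $Cz_2^{\alpha-1}$. If $\gamma_1\le\epsilon$ and $i$ is pure in community 1, the first inequality in (B.1) gives $J(y_i)\lesssim\sigma^{d-1+m}(\epsilon+\sigma)^{\alpha-1}$. For small $\epsilon$, Lemma B.4(a) yields
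$$\Pi(\delta\le K_0,\ \gamma_1\le\epsilon)\le e^{Cn}(2\epsilon)^{c(\alpha-1)n}\le e^{-n}.\tag{E.3}$$
The claim follows from (E.2) and the bound on $\gamma_1$ in Lemma B.3(b). ∎

**Proof of (ii).** By (E.2) and Lemma B.3(b) and (c), it suffices to show that, for every $K$,
$$\Pi(G_K)\le e^{-cn}.\tag{E.4}$$
The idea is to enlarge the simplex while leaving a few pure vertices behind. There are exponentially many ways to choose them, and each costs little likelihood.

For $\vartheta\in G_K$, let $\mathcal N(\vartheta)$ be the set of pure vertices $j$ of community 1 with $|u_j|\le r$ and $|s_j|\le r$. By Lemma B.2(b), $|\mathcal N(\vartheta)|\ge cn$ if $r$ is a large constant. By (E.1), we can fix $\lambda$ such that $\lambda v^*_{j2}>r$ for every pure vertex $j$ of community 1.

Fix a possible value $O$ of $O(\vartheta)$. For a set $N$ of $\lfloor\epsilon n\rfloor$ vertices, put
$$\mathcal A_N=\{\vartheta\in G_K:O(\vartheta)=O,\ N\subset\mathcal N(\vartheta)\}.$$
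Let $v^N$ be $\lambda v^*$ with its components in $O\cup N$ set to zero. The translates $\mathcal A_N+\sigma v^N$ lie in the parameter space. Indeed, for a vertex $j$ that moves, the coordinates outside $S_j$ increase and the others start at $\sigma L/2$ or more. The prior density changes by a factor $e^{o(n)}$.

These translates are disjoint. After translation, $N$ is exactly the set of pure vertices of community 1 outside $O$ with $z_{j2}\le r\sigma$.

Since $\dot P(v^*)=0$, we may replace $v^N$ on the right side of Lemma B.2(c) by $v^N-\lambda v^*$, which is supported on $O\cup N$. The components in $O$ contribute $o(n)$. By (A.1), those in $N$ contribute $O(|N|)$, because $s_j$, $u_j$ and $\varphi_j$ are bounded there. So $\Lambda$ decreases by at most $C\epsilon n+o(n)$, with $C$ independent of $\epsilon$. By disjointness,
$$\binom{\lceil cn\rceil}{\lfloor\epsilon n\rfloor}\,\Pi(G_K\cap\{O(\vartheta)=O\})\le\sum_N\Pi(\mathcal A_N)\le e^{C\epsilon n+o(n)}.$$
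The binomial coefficient is at least $(c/\epsilon)^{\lfloor\epsilon n\rfloor}$. Take $\epsilon$ small and sum over $O$ to obtain (E.4). ∎

## F Proof of Theorem 4.4

**Proof of (i).** We may assume $r_n\ge\sigma$. Fix $K$ and $b\ge1$. By (E.2)–(E.4) and Lemma B.3(c), the $\Pi^\circ$-probability that $\delta\le K_0$ and $\gamma_1\ge Kr_n$ tends to one. Take such a draw.

Let $\bar M$ be the traceless part of $M_1$, scaled to unit Frobenius norm. Before scaling, its norm is at least $\gamma_1$. By Lemma B.3(a), all but $Cn/b^2$ vertices satisfy $|x_i^1-M_1x^1_{0i}|\le br_n$. If such a vertex also has $|z_i-z_{0i}|\le r_n$, then $M_1z_{0i}$ is within $Cbr_n$ of a multiple of $z_{0i}$. In terms of the exterior product, $|\bar Mz_{0i}\wedge z_{0i}|\le Cb/K$.

Letting $K\to\infty$ and then $b\to\infty$, it remains to show that
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\bar M}\ \frac1n\big|\{i\in\mathcal V_\kappa:|\bar Mz_{0i}\wedge z_{0i}|\le\epsilon\}\big|=0 .$$
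If this fails, compactness and the portmanteau theorem give a traceless $\bar M\ne0$ with $F(\min_kz_k\ge\kappa,\ \bar Mz\wedge z=0)>0$. But the eigenvectors of $\bar M$ lie in finitely many proper subspaces. This contradicts Assumption 4. ∎

**Proof of (ii).** Suppose the claim fails. By a diagonal argument, there is a subsequence along which the average distance tends to zero for every $\kappa>0$. Work along it. Take $K$ from Theorem 4.1, and let $\bar{\mathbb E}$ denote expectation over the data and the aligned draw, restricted to $G_K$. We use Lemma D.4 with $\Omega=\{\sum_{j\ne i}|u_j|^2+n|\beta|^2\le Kn\}$.

*Step 1: $\varphi_i$ vanishes at interior vertices.* Let $i\in\mathcal V_\kappa$. By Lemmas D.4 and B.6, the posterior law of $\Gamma_iu_i-s_i$ is asymptotically the convolution of $\mathrm N(0,\Gamma_i)$ with the law of $-\varphi_i$ given $\Omega$. Suppose this convolution is within $\epsilon$ of $\mathrm N(0,\Gamma_i)$ in total variation. Characteristic functions then give $\mathbb E\{1-\cos(y\cdot\varphi_i)\}\lesssim\epsilon$ for $|y|\le1$. As $\varphi_i$ is bounded, $\mathbb E|\varphi_i|^2\lesssim\epsilon$. Therefore $n^{-1}\sum_{i\in\mathcal V_\kappa}\bar{\mathbb E}|\varphi_i|\to0$.

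*Step 2: it vanishes on average over all vertices.* On $G_K$, the definition of $\varphi$ gives
$$|\varphi_i-\varphi_j|\lesssim|\xi_{0i}-\xi_{0j}|+n^{-1/2}.$$
Cover the support of $F$ by finitely many open balls of radius $\epsilon$ centred in it. Their union contains all but $o(n)$ of the $\xi_{0j}$. By Assumption 4, each ball contains at least $c_\epsilon n$ vertices of $\mathcal V_\kappa$ for small $\kappa$. Averaging over these and letting $\epsilon\to0$ gives $n^{-1}\sum_j\bar{\mathbb E}|\varphi_j|\to0$.

*Step 3: an identity.* By (E.1) and (A.1),
$$0=\mathcal I(w,v^*)=\sum_jv_j^*\cdot(\Gamma_ju_j+\varphi_j)+\mathcal I\big(w,(0,\dots,0,v^*_B)\big).$$
The last direction is deterministic and lies in $\mathcal T$. By Lemma D.1, the last term has $\bar{\mathbb E}$-expectation $o(n)$. With Step 2,
$$\frac1n\sum_j\bar{\mathbb E}\,[v_j^*\cdot\Gamma_ju_j]\to0.\tag{F.1}$$

*Step 4: the same average is positive.* Draw $s\sim\mathrm N(0,\Gamma_j)$, and then draw $u$ from (D.3) for vertex $j$, with $s$ in place of $s_j$. Call the resulting law $\bar Q_j$, and its mean $\bar u_j$. Its second moment is bounded, since $\mathbb E(|u|^2\mid s)\lesssim1+|s|^2$.

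By Step 2, Lemmas D.4 and B.6, and the central limit theorem, the bounded-Lipschitz distance between $\bar Q_j$ and the law of $u_j$ (over data and draw) tends to zero on average over regular $j$. On $G_K$ we have $n^{-1}\sum_j|u_j|^2\le K$. Truncating $u_j$, we deduce from (F.1) that
$$\frac1n\sum_{j\text{ regular}}v_j^*\cdot\Gamma_j\bar u_j\to0.\tag{F.2}$$

Split $V$ into $T_j$ and its $\Gamma_j$-orthogonal complement. On the complement use the coordinates $u^\perp$, and let $\tilde\Gamma_j$ be the matrix of the form $\Gamma_j$ in them. The measure $\mathfrak m_{j,\alpha}$ is invariant under translations along $T_j$, so (D.3) factorizes over this splitting. The $T_j$-component has mean zero under $\bar Q_j$. Thus
$$v^*_j\cdot\Gamma_j\bar u_j=(v_j^{*})^\perp\cdot\tilde\Gamma_j\bar u_j^\perp .$$
This is zero if $S_j=[d]$. Otherwise the entries of $\bar u_j^\perp$ are at least $c$, by positivity and compactness of the range of $\Gamma_j$. The entries of $(v_j^*)^\perp$ are at least $c$ by (E.1). We claim that the entries of $\tilde\Gamma_j\bar u_j^\perp$ are also at least $c$.

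- If $\tilde\Gamma_j$ is $1\times1$, this is clear.
- If it is $2\times2$, rescale the coordinates so that it has unit diagonal and off-diagonal entry $\varrho\ge-1+c$. This changes $\prod u_k^{\alpha-1}du_k$ only by a constant factor. The two coordinates are then exchangeable, so $\tilde\Gamma_j\bar u_j^\perp=(1+\varrho)\bar u_j^\perp$. These two cases cover $d\le3$.
- In the symmetric case, replace the empirical average defining $\Gamma_j$ by the integral against $F$. This changes $\Gamma_j$ and $\bar u_j$ by $o(1)$, uniformly in $j$. The coordinates outside $S_j$ become exchangeable. Hence $\bar u_j^\perp$ is a multiple of $\mathbf 1$, which is an eigenvector of $\tilde\Gamma_j$ with eigenvalue at least $c$.

Every summand in (F.2) is therefore nonnegative, and each pure vertex contributes at least $c$. This contradicts (F.2). ∎
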